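\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,microtype}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\wtO}{\widetilde{O}}
\newcommand{\hrho}{\widehat{\rho}}
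\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\ha}{\widehat{a}}
\newcommand{\pre}{\triangleright}
\DeclareMathOperator{\sgn}{sgn}

\title{\bf A Short Proof of Sample-Optimal\\ Multi-Group Learning with an ERM Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-group learner must output one predictor that is within $\varepsilon$
of the best hypothesis on each of many overlapping groups.
\citet{okoroafor2026multigroup} proved that
$\widetilde\Theta((d_G+d_H)/\varepsilon^2)$ samples are necessary and
sufficient for a learner with an ERM oracle over group--hypothesis pairs,
where $d_G$ and $d_H$ are the VC dimensions of the two classes.  That proof
rests on a recent and delicate regret bound for hybrid online learning.  We
give a direct proof from classical inequalities.  Our learner runs for
$O(1/\varepsilon)$ rounds.  In each round it reads a small fresh batch and
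prepends to its predictor the pairs that lead in a noisy cumulative score.
The analysis consists of a telescoping sum and one lemma, which follows from
the Sudakov--Fernique inequality.  It also lowers the number of oracle calls,
at constant confidence, from $\wtO((d_G+d_H)^2/\varepsilon^4)$ to
$O(1/\varepsilon^2)$.  We include short proofs of the other two parts of the
theorem, the deterministic predictor and the lower bound.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A spam filter that is accurate over all mail can still be poor on messages in
one language, on messages from new senders, or on short messages.  Each of
these sets may have its own best filter.  A single message can belong to all
three, however, and it must receive a single verdict.

Multi-group learning \citep{rothblum2021,tosh2022} formalizes this problem.
We are given a class $\cG$ of groups $g:\cX\to\{0,1\}$, a class $\cH$ of
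hypotheses $h:\cX\to\{-1,+1\}$, a loss $\ell:\{-1,+1\}^2\to[0,1]$, and
independent examples $(X,Y)$ from an unknown distribution $\cD$ on
$\cX\times\{-1,+1\}$.  The goal is a predictor $f$, possibly randomized, whose
\emph{multi-group excess risk}
\begin{equation}
  \label{eq:err}
  \Err(f)=\sup_{g\in\cG,\,h\in\cH}
  \E\Bigl[g(X)\bigl(\ell(f(X),Y)-\ell(h(X),Y)\bigr)\Bigr]
\end{equation}
is at most $\varepsilon$.  The classes are too large to enumerate, so the
learner reaches them through an empirical risk minimization (ERM) oracle.

The simplest such learner is \textsc{Prepend}
\citep{tosh2022,globusharris2022}: while some $h$ beats the current predictor
on some $g$, switch to $h$ on $g$.  Its analysis takes a few lines, but calls
for about $\varepsilon^{-3}$ samples.  \citet{okoroafor2026multigroup} reached
the optimal $\varepsilon^{-2}$ with an online algorithm that processes one
example per round, through an argument spread over three papers.  Two
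questions arise, the second of which was posed in that work.
\begin{enumerate}[label=(\arabic*),leftmargin=2em]
\item \emph{Does the optimal rate have a short proof from classical tools?}
\item \emph{Can it be reached with fewer oracle calls and a smaller
  predictor?}
\end{enumerate}
We answer both in the affirmative, using a variant of \textsc{Prepend}.

\subsection{Main results}

Let $d_G$ and $d_H$ be the VC dimensions of $\cG$ and $\cH$, and assume
$d=d_G+d_H\ge1$.  The \emph{pair oracle} performs weighted ERM over
$\cG\times\cH$ (Definition~\ref{def:oracle}).  A learner's guarantee must hold
for every $\cD$, and $\wtO$ suppresses powers of $\log(2d/(\varepsilon\delta))$.

\begin{theorem}[Optimal multi-group learning]
\label{thm:main}
Fix an accuracy $\varepsilon\in(0,1)$ and a failure probability
$\delta\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item \emph{Upper bound.}  From
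  $O((d\log(2d/\varepsilon)+\log(1/\delta))/\varepsilon^2)$ examples and
  $O(\log(2/\delta)/\varepsilon^2)$ calls to the pair oracle,
  Algorithm~\ref{alg:main} computes a randomized predictor that has
  $\Err\le\varepsilon$ with probability at least $1-\delta$.  When $\cX$ has a
  computable total order, a deterministic predictor with this guarantee can
  be computed from $\wtO((d+\log(1/\delta))/\varepsilon^2)$ examples and
  $O(\log(2/\delta)/\varepsilon^2)$ calls.
\item \emph{Lower bound.}  Let $\ell$ be the zero-one loss,
  $\varepsilon\le10^{-3}$, $\delta\le1/16$, and $d_G,d_H\ge1$.  Suppose that
  $\cG$ contains $\cX$ and is closed under complements, and that $h,-h\in\cH$
  for some $h$.  Then any learner whose randomized output has
  $\Err\le\varepsilon$ with probability at least $1-\delta$ needs at least
  $c\,(d+\log(1/\delta))/\varepsilon^2$ examples, where $c>0$ is an absolute
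  constant.
\end{enumerate}
\end{theorem}

This is Theorem~1.1 of \citet{okoroafor2026multigroup}, with the same oracle
and assumptions, except that the number of calls there is
$\wtO((d+\log(1/\delta))^2/\varepsilon^4)$.  What is new here is the algorithm
and proof for the randomized upper bound, where the difficulty of the theorem
lies.  Our proofs of the deterministic guarantee and of part~(b) are condensed
versions of known arguments.

\subsection{Related work}

\paragraph{Multi-group learning.}
\citet{rothblum2021} introduced the batch problem, and \citet{blum2020} studied
its online counterpart.  \citet{tosh2022} obtained the rate $\varepsilon^{-2}$
for finite classes by keeping a weight for each pair.  The prepending step,
and the observation that its gains telescope, are due to them and to
\citet{globusharris2022}.  \citet{zhang2026} improved the sample complexity of
\textsc{Prepend} by adding noise and invoking the generalization properties of
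differential privacy.  Our noise plays a different role, and we use no privacy
argument.

\paragraph{Oracle-efficient online learning.}
The one earlier proof of Theorem~\ref{thm:main}(a) that we know has three
layers.  First, \citet{buzaglo2026} bound the expected regret of Gaussian
follow-the-perturbed-leader in the hybrid setting, where inputs are random and
labels are adversarial.  They reduce regret to the probability that nearly
leading hypotheses disagree at a new input, bound this disagreement on past
inputs, and pass to the population by a union bound and a change of measure.
Second, \citet[Appendix~A]{okoroafor2026multicalibration} makes the bound hold
with high probability.  Third, \citet{okoroafor2026multigroup} adds a random
encoding of pairs, a voting rule, and a uniform online-to-batch conversion.
Our proof uses none of these layers.  \citet{voitovych2026} give another
analysis of the perturbed leader, which covers smoothed inputs but loses a
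factor $\sqrt d$ in the regret.

Several older ideas do enter our proof.  Perturbed leaders and the
be-the-leader inequality come from \citet{hannan1957} and \citet{kalai2005},
and \citet{deng2024} ran a perturbed leader over group--hypothesis pairs.
Gaussian noise placed on unlabeled inputs appears in \citet{block2022}.  Noise
that stands in for the remaining rounds, and shrinks as they pass, is the
random playout of \citet{rakhlin2012}.  Letting one player of an offline game
see the current round before moving is also an established device
\citep[see][]{wang2024}.

\paragraph{Deterministic predictors.}
The rounding scheme of Section~\ref{sec:det}, with one seed per order interval
and a confidence test at sampled inputs, originates with \citet{noarov2026}.
It was extended to VC classes and to multi-group risk by
\citet{okoroafor2026multicalibration,okoroafor2026multigroup}.  We use one
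sample for both the intervals and the test, and we prove the guarantee
directly.

\subsection{Technical overview}

\paragraph{The obstacle.}
\textsc{Prepend} may take $T\approx1/\varepsilon$ steps, and finding a good
step from fresh data takes about $d/\varepsilon^2$ examples.  The optimal rate
allows only $b\approx d/\varepsilon$ examples per step.  A batch of this size
estimates the gains of the pairs only to within $\sqrt\varepsilon$.

\paragraph{The upper bound.}
We add up the estimated gains over the rounds, prepend the leader of this
score after adding Gaussian noise, and output the average of the $T$
predictors.  The true gains of the prepended pairs sum to at most $1$,
\emph{however the pairs are chosen}.  So the leader may be chosen after the
current batch has been seen, and we never need to show that it is stable.

What remains is the sampling error of each batch.  Although $b$ points
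estimate gains poorly, they estimate all \emph{distances} between pairs to
within a factor of two and an additive $\varepsilon$.  The Sudakov--Fernique
inequality needs only distances.  It lets us replace the sampling error of a
batch, inside any expected maximum, by Gaussian noise on one fixed pool of $b$
inputs, at a cost of $O(\varepsilon)$.  We start with $T$ units of noise
variance and give up one unit in each round to pay for that round's batch.
The initial noise costs $\sqrt{Td/b}\approx1$, and the replacements cost
$T\varepsilon\approx1$ in total.  Every pair therefore has cumulative gain
$O(1)$, which means that the average predictor has excess risk $O(1/T)$.

\paragraph{The lower bound.}
On a set shattered by either class, a multi-group learner must come within
$2\varepsilon$ of the Bayes risk.  It must then identify the direction of most
of a collection of slightly biased coins.

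\section{Preliminaries}
\label{sec:prelims}

\paragraph{Predictors and risks.}
We describe a randomized predictor by the mean of its label, a function
$f:\cX\to[-1,1]$.  It is deterministic if its values are $\pm1$.  Its expected
loss is given by the affine extension
\[
  \ell(v,y)=\tfrac{1+v}2\,\ell(+1,y)+\tfrac{1-v}2\,\ell(-1,y)\in[0,1],
  \qquad v\in[-1,1].
\]
Put $L(f;g)=\E[g(X)\ell(f(X),Y)]$ and $L(f)=\E\,\ell(f(X),Y)$, and let $\mu$ be
the law of $X$.  We make the customary measurability assumptions on the
classes.

\paragraph{Oracles.}
Let $\cP=\cG\times\cH$ and $\cA=\{0,1\}\times\{-1,+1\}$.  We view a pair
$p=(g,h)$ as the map $x\mapsto(g(x),h(x))\in\cA$.  By the Sauer--Shelah lemma
for $\cG$ and for $\cH$, the pairs have at most $(m+1)^d$ distinct restrictions
to any $m$ points.  For $u:\cP\to\R$, we abbreviate $\sup_{p\in\cP}u(p)$ to
$\sup u$.

\begin{definition}[Pair oracle]
\label{def:oracle}
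Given finitely many points $(x_i,a_i)\in\cX\times\cA$ with weights $w_i\in\R$,
the pair oracle returns a pair $p$ that maximizes
$\sum_iw_i\,(2\cdot\one\{p(x_i)=a_i\}-1)$.  Ties may be broken by any rule that
uses only the query and independent randomness.  A returned pair can be stored
and evaluated anywhere.
\end{definition}

One call maximizes any objective of the form $\sum_i\phi_i(p(x_i))$ with
$\phi_i:\cA\to\R$: give each point $(x_i,a)$, $a\in\cA$, the weight
$\phi_i(a)/2$.

\paragraph{Classical inequalities.}
The randomized upper bound uses three standard facts.  The first is the
relative deviation bound of Vapnik and Chervonenkis
\citep[Theorem~5.1]{boucheron2005}, simplified by $\sqrt{st}\le(s+t)/2$.

\begin{fact}[Relative deviations]
\label{fact:vc}
Suppose a family of subsets of $\cX$ has at most $N$ distinct restrictions to
any $2m$ points, and let $\hmu$ be the empirical measure of $m$ independent
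draws from $\mu$.  With probability at least $1-\zeta$, every set $A$ in the
family satisfies
\[
  \mu(A)\le2\hmu(A)+\tfrac4m\log\tfrac{8N}\zeta
  \qquad\text{and}\qquad
  \hmu(A)\le2\mu(A)+\tfrac4m\log\tfrac{8N}\zeta .
\]
\end{fact}

\begin{fact}[Sudakov--Fernique]
\label{fact:sf}
Let $\alpha\ge0$, and let $Z,W$ be centered Gaussian vectors in $\R^N$ with
$\E(Z_i-Z_j)^2\le\E(W_i-W_j)^2+\alpha$ for all $i,j$.  Then for every
$u\in\R^N$,
\[
  \E\max_i(u_i+Z_i)\le\E\max_i(u_i+W_i)+\sqrt{\alpha\log N}.
\]
\end{fact}

The case $\alpha=0$ is the usual inequality for Gaussian vectors with equal
means \citep[Theorem~2.2.3]{adler2007}.  The general case
\citep[cf.][]{chatterjee2005} follows by adding independent
$\mathcal N(0,\alpha/2)$ variables to the coordinates of $W$, since their
maximum has mean at most $\sqrt{\alpha\log N}$.

\begin{fact}[Bounded differences, \citealp{mcdiarmid1989}]
\label{fact:bd}
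Let $F$ be a function of independent variables that changes by at most $c_i$
when the $i$th variable changes, and let $v\ge\sum_ic_i^2$.  Then $R=F-\E F$
satisfies $\E e^{\theta R}\le e^{\theta^2v/8}$ for all $\theta\in\R$.  Any $R$
with this property has $\Pr\{R>r\}\le e^{-2r^2/v}$ for all $r>0$.
\end{fact}

\section{Learning by prepending perturbed leaders}
\label{sec:upper}

In this section we present the randomized learner and its complete analysis,
and then turn to the lower bound.

\paragraph{Gains.}
Prepending a pair $p=(g,h)$ to a predictor $f$ gives $p\pre f=gh+(1-g)f$, which
follows $h$ on $g$ and $f$ elsewhere.  The \emph{gain} of $p$ over $f$ at an
example is
\begin{equation}
  \label{eq:gain}
  r_f(p;x,y)=g(x)\bigl(\ell(f(x),y)-\ell(h(x),y)\bigr)
  =\ell(f(x),y)-\ell\bigl((p\pre f)(x),y\bigr).
\end{equation}
It lies in $[-1,1]$, and the second expression shows that
\begin{equation}
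  \label{eq:lip}
  |r_f(p;x,y)-r_f(q;x,y)|\le\one\{p(x)\ne q(x)\}.
\end{equation}

\paragraph{Noise.}
The learner draws a \emph{pool} of inputs $V_1,\ldots,V_b\sim\mu$ once, with
empirical measure $\hmu_V$.  Given the pool, the noise is the centered Gaussian
process
\begin{equation}
  \label{eq:noise}
  W(p)=\frac4b\sum_{j=1}^b\gamma_{j,p(V_j)},
  \qquad\text{for which}\qquad
  \E\bigl(W(p)-W(q)\bigr)^2=\frac{32}b\,\hmu_V(p\ne q).
\end{equation}
Here the $\gamma_{j,a}$, for $j\le b$ and $a\in\cA$, are independent standard
Gaussians.  A fresh copy of $W$ has new Gaussians and the same pool.

\paragraph{Parameters.}
Let $T=\lceil11/\varepsilon\rceil$ and $M=\lceil T\log(2/\delta)\rceil$, and let
$b$ be the least positive integer with
\begin{equation}
  \label{eq:kappa}
  \kappa:=\frac4b\log\frac{16\,b\,(2b+1)^{2d}}{\delta}\le\frac1T .
\end{equation}
Thus $b=O(Td\log(Td)+T\log(1/\delta))$.

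\begin{algorithm}[ht]
\caption{$\textsc{PrependLeaders}(\varepsilon,\delta)$: randomized multi-group
  learning}
\label{alg:main}
\begin{algorithmic}[1]
\State draw the pool, and set $f_0\equiv+1$ and $S_0\equiv0$
\For{$t=1,\ldots,T$}
  \State draw a batch of $b$ fresh examples, and let $\hrho_t(p)$ be the
    average of $r_{f_{t-1}}(p;\cdot,\cdot)$ over it
  \State set $S_t=S_{t-1}+\hrho_t$
  \For{$k=1,\ldots,M$}
    \State let $p_{t,k}$ maximize $S_t+\sqrt{T-t}\,W$ for a fresh copy of $W$
      \Comment{one oracle call}
  \EndFor
  \State set $f_t=\frac1M\sum_{k=1}^M(p_{t,k}\pre f_{t-1})$
\EndFor
\State \Return $\bar f=\frac1T(f_0+\cdots+f_{T-1})$
\end{algorithmic}
\end{algorithm}

The score $S_t$ is stored as a list of terms $\phi_i(p(x_i))$, one per example.
The noise has the same form, so each maximization is one oracle call.

\begin{theorem}[Randomized guarantee]
\label{thm:rand}
Algorithm~\ref{alg:main} draws $(T+1)b$ examples and makes $TM$ oracle calls.
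With probability at least $1-\delta$, its output satisfies
$\Err(\bar f)\le11/T\le\varepsilon$.
\end{theorem}

\paragraph{Proof outline.}
Section~\ref{sec:compare} shows that the sampling error of one batch raises an
expected maximum by no more than one copy of $W$ does, up to $2\kappa$.
Section~\ref{sec:sum} applies this in every round and adds up the results.

\subsection{From sampling error to pool noise}
\label{sec:compare}

The sets $\{x:p(x)\ne q(x)\}$, for $p,q\in\cP$, have at most $(2b+1)^{2d}$
restrictions to $2b$ points.  For this family, Fact~\ref{fact:vc} with $m=b$
and $\zeta=\delta/(2b)$ has additive term exactly $\kappa$.  In particular,
with probability at least $1-\delta/(2b)$ the pool is \emph{good}, meaning that
\[
  \mu(p\ne q)\le2\hmu_V(p\ne q)+\kappa\qquad\text{for all }p,q\in\cP .
\]

\begin{lemma}[Comparison]
\label{lem:compare}
Fix a good pool, a predictor $f$, and a bounded function $u:\cP\to\R$.  Let
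$\hrho(p)$ be the average of $r_f(p;\cdot,\cdot)$ over $b$ fresh examples, and
let $\xi=\hrho-\E\hrho$.  Then, for either sign,
\[
  \E\sup(u\pm\xi)\le\E\sup(u+W)+2\kappa .
\]
Moreover, $\E\sup W\le2\sqrt\kappa$.
\end{lemma}

Since the pool is fixed first, $f$ and $u$ may depend on it in any way.  This
is why one pool can serve all the rounds.

\begin{proof}
Write $r_i(p)$ for the gain at the $i$th example, and $r_i'(p)$ for the gain at
an independent copy of it.  Let $\gamma_1,\ldots,\gamma_b$ be independent
standard Gaussians with signs $\sigma_i$, and put
$Z=\frac{\sqrt{2\pi}}b\sum_i\gamma_ir_i$.  The usual symmetrization gives
\begin{equation}
  \label{eq:symm}
  \E\sup(u\pm\xi)
  \le\E\sup\Bigl(u+\frac1b\sum_i\sigma_i(r_i-r_i')\Bigr)
  \le\E\sup\Bigl(u+\frac2b\sum_i\sigma_ir_i\Bigr)
  \le\E\sup(u+Z).
\end{equation}
Each step uses the convexity of $\sup$.  The first averages over the copies and
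uses the symmetry of $r_i-r_i'$.  The second takes the midpoint of
$\frac2b\sum_i\sigma_ir_i$ and $-\frac2b\sum_i\sigma_ir_i'$, which have the
same law.  The third averages over the $|\gamma_i|$, which have mean
$\sqrt{2/\pi}$.

Let $\hmu$ be the empirical measure of the inputs of the batch, and let
\[
  \Delta=\max_{p,q}\bigl\{\hmu(p\ne q)-4\hmu_V(p\ne q)\bigr\}\in[0,1].
\]
By Fact~\ref{fact:vc}, except with probability $1/b$, all $p,q$ satisfy
$\hmu(p\ne q)\le2\mu(p\ne q)+\kappa\le4\hmu_V(p\ne q)+3\kappa$.  Hence
$\E\Delta\le3\kappa+1/b\le4\kappa$.

Now condition on the batch.  By \eqref{eq:lip} and \eqref{eq:noise},
\[
  \E_\gamma\bigl(Z(p)-Z(q)\bigr)^2\le\frac8b\,\hmu(p\ne q)
  \le\E\bigl(W(p)-W(q)\bigr)^2+\frac{8\Delta}b .
\]
Sort the pairs into $N$ classes by their restriction to the $2b$ inputs of the
pool and the batch, so that $\log N\le d\log(2b+1)\le b\kappa/8$.  Both $Z$ and
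$W$ are constant on each class.  Fact~\ref{fact:sf}, with $u$ replaced by its
supremum on each class, gives
\[
  \E_\gamma\sup(u+Z)\le\E\sup(u+W)+\sqrt{\Delta\kappa}.
\]
Averaging over the batch and using
$\E\sqrt{\Delta\kappa}\le\sqrt{\kappa\,\E\Delta}\le2\kappa$ proves the first
claim.  For the second, use Fact~\ref{fact:sf} to compare $W$ with the zero
process, taking $u=0$ and $\alpha=32/b$.
\end{proof}

\subsection{Summing over the rounds}
\label{sec:sum}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
The counts can be read off the algorithm.  The pool is good with probability at
least $1-\delta/2$, and we condition on a good pool.  Let $\E_{t-1}$ denote
expectation given the first $t-1$ rounds.  Define
\[
  \rho_t=\E_{t-1}\hrho_t,\qquad
  \xi_t=\hrho_t-\rho_t,\qquad
  \Xi_t=\xi_1+\cdots+\xi_t,\qquad
  \ha_t=\frac1M\sum_{k=1}^M\rho_t(p_{t,k}).
\]
By \eqref{eq:gain}, the true gain of $p=(g,h)$ is
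$\rho_t(p)=L(f_{t-1};g)-L(h;g)=L(f_{t-1})-L(p\pre f_{t-1})$.  Since the loss is
affine in the prediction, these two expressions give, respectively,
\begin{equation}
  \label{eq:telescope}
  T\,\Err(\bar f)=\sup\sum_{t=1}^T\rho_t=\sup(S_T-\Xi_T)
  \qquad\text{and}\qquad
  \sum_{t=1}^T\ha_t=L(f_0)-L(f_T)\le1 .
\end{equation}

\emph{The potential.}  For $0\le t\le T$, let
\[
  \Phi_t(u)=\E_W\sup\bigl(u+\sqrt{T-t}\,W\bigr),\qquad
  \Psi_t=\Phi_t(S_t)+\Phi_t(-\Xi_t).
\]
Then $\Psi_T\ge T\,\Err(\bar f)$ by \eqref{eq:telescope}, and
$\Psi_0=2\sqrt T\,\E\sup W\le4\sqrt{T\kappa}$ by Lemma~\ref{lem:compare}.

\emph{One round.}  We have $S_t=S_{t-1}+\xi_t+\rho_t$.  So if $p$ maximizes
$S_t+\sqrt{T-t}\,W$, then
\begin{equation}
  \label{eq:leader}
  \sup\bigl(S_t+\sqrt{T-t}\,W\bigr)
  \le\rho_t(p)+\sup\bigl(S_{t-1}+\xi_t+\sqrt{T-t}\,W\bigr).
\end{equation}
Let $a_t$ be the mean of $\ha_t$ given the first $t-1$ rounds and the $t$th
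batch.  Averaging \eqref{eq:leader} over $W$ and the oracle's answer gives
\[
  \Psi_t\le a_t+B_t,\qquad\text{where}\quad
  B_t=\Phi_t(S_{t-1}+\xi_t)+\Phi_t(-\Xi_{t-1}-\xi_t).
\]
Let $u$ be determined by the first $t-1$ rounds, and let $W'$ be an independent
copy of $W$.  Apply Lemma~\ref{lem:compare} to $u+\sqrt{T-t}\,W'$ and average
over $W'$.  Since $\sqrt{T-t}\,W'+W$ has the law of $\sqrt{T-t+1}\,W$, we get
$\E_{t-1}\Phi_t(u\pm\xi_t)\le\Phi_{t-1}(u)+2\kappa$.  Taking $u=S_{t-1}$ and
$u=-\Xi_{t-1}$ yields
\[
  \E_{t-1}B_t\le\Psi_{t-1}+4\kappa .
\]

\emph{The sum.}  Add the last two displays over $t$, and use
\eqref{eq:telescope} and $T\kappa\le1$.  This gives
\begin{equation}
  \label{eq:final}
  T\,\Err(\bar f)\le4\sqrt{T\kappa}+4T\kappa+1+R\le9+R,\qquad
  R=\sum_{t=1}^T\bigl[(B_t-\E_{t-1}B_t)+(a_t-\ha_t)\bigr].
\end{equation}
Given the earlier rounds, changing one example of batch $t$ moves $\xi_t$ by at
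most $2/b$ at every pair, and so moves $B_t$ by at most $4/b$.  Given that
batch as well, $\ha_t$ is an average of $M$ independent terms in the interval
$[L(f_{t-1})-1,L(f_{t-1})]$.  Applying Fact~\ref{fact:bd} conditionally to the
$2T$ terms of $R$, from last to first, gives
$\E e^{\theta R}\le e^{\theta^2v/8}$ with $v=T(16/b+1/M)$.  By
\eqref{eq:kappa}, $b\ge4T\log(2/\delta)$, so $v\le5/\log(2/\delta)$.  Hence
$\Pr\{R>2\}\le e^{-8/v}\le\delta/2$, which completes the proof.
\end{proof}

\begin{remark}[Representation and variants]
\label{rem:variants}
The output consists of at most $TM$ pairs, and computing $\bar f(x)$ evaluates
each of them once, with no oracle calls.  If the oracle is accurate only to
within an additive $1$, multiply each objective by $T$.  This adds $1/T$ to
\eqref{eq:leader} and turns the constant $11$ into $12$.

If a bound in expectation is enough, one can take $M=1$.  Indeed, $\E R=0$ in
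\eqref{eq:final}, and the pool fails to be good with probability at most
$1/b\le1/T$, so $\E\,\Err(\bar f)\le10/T$.  The learner then makes
$O(1/\varepsilon)$ calls, and it predicts with a random suffix of a single
decision list.
\end{remark}

\subsection{Lower bound}
\label{sec:lower}

Theorem~\ref{thm:main}(b) shows that, under its conditions on the classes, the
sample size in Theorem~\ref{thm:rand} is optimal up to one logarithmic factor.

\paragraph{Proof outline.}
We support the distribution on points shattered by $\cH$ or by $\cG$.  In the
first case, the Bayes classifier lies in $\cH$.  In the second, as observed by
\citet{okoroafor2026multigroup}, it equals $h$ on some group and $-h$ on the
complement.  Either way, $\Err(f)\le\varepsilon$ puts $f$ within $2\varepsilon$
of the Bayes risk.  One two-point testing bound, averaged over coordinates as
in Assouad's method, then gives all three terms.  The details are in
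Appendix~\ref{app:lower}.

\section{Rounding to a deterministic predictor}
\label{sec:det}

Suppose now that $\cX$ has a total order with computable comparisons and
equality tests and with measurable intervals.  Let
$D(y)=\ell(-1,y)-\ell(+1,y)\in[-1,1]$ be the advantage of predicting $+1$.
Algorithm~\ref{alg:round} cuts $\cX$ at the points of a fresh sample.  It
predicts the better label wherever the sample clearly identifies it, and it
rounds with one random threshold on each remaining cell.

\begin{algorithm}[ht]
\caption{$\textsc{Round}(f,n,\delta)$: from a randomized to a deterministic
  predictor}
\label{alg:round}
\begin{algorithmic}[1]
\State draw $n$ fresh examples $(X_i,Y_i)$, and set
  $\lambda=4\log(24(2n+1)^2/\delta)$
\State form the cells: a singleton for each sampled input, and the open gaps
  before, between, and after these inputs
\State for each sampled input $x$, let $n_x=|\{i:X_i=x\}|$ and
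  $s_x=\sum_{i:X_i=x}D(Y_i)$
\State if $|s_x|>\sqrt{\lambda n_x}$, call the cell $\{x\}$ \emph{settled} and
  set $f'(x)=\sgn(s_x)$
\State for every other cell $J$, draw an independent $\tau_J$ uniformly from
  $[-1,1]$; for $x\in J$, set $f'(x)=+1$ if $f(x)\ge\tau_J$ and $f'(x)=-1$
  otherwise
\State \Return $f'$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Rounding]
\label{thm:round}
Let $f:\cX\to[-1,1]$ be fixed, let $K=e(d_G+1)(4e/\varepsilon)^{d_G}$, and
suppose that $n\ge18\lambda\log(3K/\delta)/\varepsilon^2$.  With probability at
least $1-\delta$, the output of Algorithm~\ref{alg:round} satisfies
$L(f';g)\le L(f;g)+\varepsilon$ for all $g\in\cG$.
\end{theorem}

\paragraph{Proof outline.}
Settled cells receive the better label, which helps every group.  On any other
cell, the probability of the cell times the mean squared conditional advantage
is $O(\lambda/n)$.  The rounding error on a fixed group is then a centered sum
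with variance proxy $O(\lambda/n)$, and a union bound over a net of $\cG$
finishes the argument.  Appendix~\ref{app:round} gives the details.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Theorem~\ref{thm:rand} and the values of $T$, $M$, and $b$ give the randomized
statement.  For the deterministic one, run Algorithm~\ref{alg:main} and round
its output, using accuracy $\varepsilon/2$ and failure probability $\delta/2$
in each stage.  With probability at least $1-\delta$, we get
$\Err(f')\le\Err(\bar f)+\varepsilon/2\le\varepsilon$.  The rounding calls no
oracle.  Since $\lambda=O(\log(2n/\delta))$, it needs only
$n=\wtO((d+\log(1/\delta))/\varepsilon^2)$ examples.
\end{proof}

\section{Discussion}

The proof is short because it solves an easier problem than hybrid online
learning.  An online learner must move before it sees the round's data.  A
learner that prepends is charged for its moves only through
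\eqref{eq:telescope}, which holds even if it looks first.  This freedom reduces
the number of rounds from about $d/\varepsilon^2$ to about $1/\varepsilon$, and
the batches become large enough for a plain VC bound on distances to suffice.
For the same reason, our argument does not recover the online theorem of
\citet{buzaglo2026}.

We do not know whether $\wtO(1/\varepsilon)$ oracle calls can give the
high-probability guarantee with the sample size of Theorem~\ref{thm:rand}, in
which $\log(1/\delta)$ enters only additively.  We also leave open the question
of \citet{okoroafor2026multigroup} of whether the order on $\cX$ can be
dispensed with.

\paragraph{AI disclosure.}
The proofs and the text of this paper were produced by Claude, an AI model.

\appendix

\section{Proof for Section~\ref*{sec:det}}
\label{app:round}

We use the bound of \citet{haussler1995}: for every $\mu$ and every
$\alpha\in(0,1]$, the class $\cG$ has a subset of size at most
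$e(d_G+1)(2e/\alpha)^{d_G}$ that contains, for each $g\in\cG$, some $g'$ with
$\mu(g\ne g')\le\alpha$.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $\eta(x)=\E[D(Y)\mid X=x]\in[-1,1]$.  The loss $\ell(v,y)$ has slope
$-D(y)/2$ in $v$, so
\begin{equation}
  \label{eq:gap}
  L(f';g)-L(f;g)=\frac12\int g\,\eta\,(f-f')\,d\mu .
\end{equation}

\emph{The sample.}  Intervals have at most $(2n+1)^2$ restrictions to $2n$
points.  By Fact~\ref{fact:vc}, with probability at least $1-\delta/3$, every
gap $J$ has $n\mu(J)\le\lambda$ and every sampled input $x$ has
$n\mu(\{x\})\le2n_x+\lambda$.  Given the inputs, Fact~\ref{fact:bd} and a union
bound show that $|s_x-n_x\eta(x)|\le\sqrt{\lambda n_x}$ for all sampled $x$,
except with probability $2ne^{-\lambda/2}\le\delta/3$.  Fix a sample with both
properties.

If $\{x\}$ is settled, then $f'(x)=\sgn\eta(x)$, so its contribution to
\eqref{eq:gap} is at most $0$.  If $x$ is sampled but not settled, then
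$n_x|\eta(x)|\le2\sqrt{\lambda n_x}$, and so
$n\mu(\{x\})\eta(x)^2\le2n_x\eta(x)^2+\lambda\le9\lambda$.  Thus every unsettled
cell $J$, whether a singleton or a gap, has $\int_J\eta^2\,d\mu\le9\lambda/n$.

\emph{The thresholds.}  Fix $g$, and let $F$ be the contribution of the
unsettled cells to \eqref{eq:gap}.  On these cells $f'(x)$ has mean $f(x)$, so
$\E F=0$.  Changing $\tau_J$ moves $F$ by at most $c_J=\int_J|\eta|\,d\mu$.  By
the Cauchy--Schwarz inequality,
\[
  \sum_Jc_J^2\le\sum_J\mu(J)\int_J\eta^2\,d\mu\le\frac{9\lambda}n .
\]
Fact~\ref{fact:bd} gives
$\Pr\{F>\varepsilon/2\}\le e^{-n\varepsilon^2/(18\lambda)}\le\delta/(3K)$.  So
with probability at least $1-\delta/3$, the quantity \eqref{eq:gap} is at most
$\varepsilon/2$ for all members of Haussler's subset with
$\alpha=\varepsilon/2$.  Replacing $g$ by $g'$ changes \eqref{eq:gap} by at
most $\mu(g\ne g')$, so it is at most $\varepsilon$ for every $g\in\cG$.
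\end{proof}

\section{Proof of the lower bound}
\label{app:lower}

We use the Bretagnolle--Huber inequality \citep[Lemma~2.6]{tsybakov2009}: the
two error probabilities of any test, possibly randomized, between
distributions $P$ and $P'$ sum to at least $\frac12e^{-\mathrm{KL}(P\|P')}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose the learner uses $n$ examples and outputs $f$.  Let
$\beta=64\varepsilon<1/3$, and let $x_1,\ldots,x_m$ be shattered by $\cH$ or by
$\cG$.  For $\sigma\in\{-1,+1\}^m$, let $\cD_\sigma$ have $X$ uniform on these
points and $\E[Y\mid X=x_i]=\beta\sigma_i$.  Any classifier that agrees with
$\sigma$ has risk $L^*=(1-\beta)/2$.

\emph{Success recovers most signs.}  We claim that $\Err(f)\le\varepsilon$
implies $L(f)-L^*\le2\varepsilon$.  If $\cH$ shatters the points, use the group
$\cX$ and a hypothesis that agrees with $\sigma$.  If $\cG$ shatters them,
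choose $g$ with $g(x_i)=\one\{h(x_i)=\sigma_i\}$, and add the guarantees for
the pairs $(g,h)$ and $(1-g,-h)$.  Now let $w$ be the fraction of indices with
$\sgn f(x_i)\ne\sigma_i$, where $\sgn0=+1$.  Since
\[
  L(f)-L^*=\frac\beta{2m}\sum_{i=1}^m\bigl(1-\sigma_if(x_i)\bigr)
  \ge\frac{\beta w}2,
\]
success implies $w\le1/16$.  Hence $\E w\le1/16+\delta\le1/8$ for every
$\sigma$.  When $m=1$, success implies $w=0$, and so $\E w\le\delta$.

\emph{Signs are hard to recover.}  If $\sigma$ and $\sigma'$ differ only in
coordinate $i$, then
\[
  \mathrm{KL}(\cD_\sigma^n\,\|\,\cD_{\sigma'}^n)
  =\frac nm\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{3n\beta^2}m .
\]
Apply the Bretagnolle--Huber inequality to the test $\sgn f(x_i)$, and average
over $i$ and over a uniform $\sigma$.  This gives
$\E w\ge\frac14e^{-3n\beta^2/m}$.

Comparing the two bounds for $m=d_H$ and for $m=d_G$ gives
$3n\beta^2\ge m\log2\ge m/2$.  Comparing them for $m=1$ gives
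$3n\beta^2\ge\log(1/(4\delta))\ge\frac12\log(1/\delta)$, since $\delta\le1/16$.
The sum of these three inequalities is $18n\beta^2\ge d+\log(1/\delta)$, which
is the claim with $c=1/(18\cdot64^2)$.
\end{proof}

\end{document}
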